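# Finite Termination and an Iteration Bound for an Entropy Function Based Continuation Method for a Class of Semimonotone Vertical Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Han, Huang and Birbil proved that an entropy function based continuation method solves a vertical linear complementarity problem (VLCP) exactly in finitely many iterations if the matrix is $P_0$ and $R_0$ and either strict complementarity or uniqueness holds. We propose a method, built on the same function, that needs none of these four conditions. We assume only that the $m\times n$ matrix is vertical block semimonotone and that the solution set is bounded whenever a positive vector is added to the constant vector. The method draws $n$ random numbers at the start. In exact arithmetic it stops at an exact solution with probability one, and for every draw if the matrix is $P_0$. The expected number of Newton steps is $O(n^3m^2\nu\ln^2(m\chi))$, where $\chi$ is a condition number and $\nu$ is a mean number of faces of a polyhedron. Our general estimate of $\nu$ is exponential in $n$ but depends only on the block sizes. For rational data the bound is polynomial if $n$ is fixed, or if the matrix is a fixed-rank perturbation of a positive block diagonal matrix.

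**Mathematics Subject Classifications.** 90C33, 65H20, 65K10

**Key words:** Entropy function, Finite termination, Iteration bound, Non-interior continuation method, Semimonotone matrix, Vertical linear complementarity problems

## 1. Introduction

Let $\mathcal I:=\{1,\dots,n\}$. For $i\in\mathcal I$, let $N^i\in R^{m_i\times n}$ and $q^i\in R^{m_i}$ with $m_i\ge1$. Stacking these blocks gives $N\in R^{m\times n}$ and $q\in R^m$, where $m=\sum_i m_i$. Write $N^i_j$ for the $j$th row of $N^i$. The vertical linear complementarity problem (VLCP) asks for $x\in R^n$ such that

$$H_i(x):=\min\{x_i,\;N^i_1x+q^i_1,\;\dots,\;N^i_{m_i}x+q^i_{m_i}\}=0\quad\forall i\in\mathcal I.\tag{1}$$

We denote its solution set by $\mathcal S(q)$. If every $m_i$ equals one, (1) is the linear complementarity problem (LCP). The general problem is due to Cottle and Dantzig [9], who treated it by a version of Lemke's pivoting algorithm [19].

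Smoothing methods replace each minimum in (1) by a differentiable function. Peng and Lin [23] and Qi and Liao [24] used the entropy function

$$-\mu\ln\sum_j\exp(-y_j/\mu),\qquad \mu>0,\tag{2}$$

which tends to $\min_jy_j$ as $\mu\to0$. Fang, Han, Huang and Birbil [13] added a testing procedure to a method of this kind. Their main result [13, Theorems 4.3 and 4.4] says that an exact solution is found in finitely many iterations under the following assumptions:

– $N$ is a vertical block $P_0$-matrix.

– $N$ is a vertical block $R_0$-matrix.

– An accumulation point of the iterates is strictly complementary, or $\mathcal S(q)$ is a singleton.

No bound on the number of iterations is given.

For the LCP, finite termination of smoothing methods was also proved by Huang, Zhang and Han [16] for $P_0$-matrices under further assumptions, and by Sun and Huang [28] for sufficient matrices, which are $P_0$. Iteration bounds are known for special classes. Burke and Xu [6] gave bounds for $P$-matrices in terms of condition numbers, and Dai, Diao, Liu and Zhang [10] obtained a polynomial bound for symmetric cone programming. For sufficient matrices, the interior point bound of Ma, Végh and Vladu [20] grows with the square root of the handicap, which can be exponential in the input length; see also [12]. We know of no finite termination theorem for a smoothing method on semimonotone matrices outside $P_0$, and of no iteration bound for such a method on the whole class considered in [13].

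In this paper we obtain both, under the following condition. The matrix classes are defined in Section 2.

**ASSUMPTION A.** $N$ is vertical block semimonotone, and $\mathcal S(q+p)$ is bounded (possibly empty) for every $p\in R^m$ with $p>0$.

The assumption holds for every $q$ if $N$ is semimonotone and $R_0$, so it covers the setting of [13]. It also holds for feasible problems whose representative submatrices are copositive-plus or sufficient. The set $\mathcal S(q)$ itself may be unbounded, disconnected and without strictly complementary points.

Under Assumption A, and in exact arithmetic, our method stops at an exact solution with probability one, and always if $N$ is $P_0$ (Theorem 4.1). The expected number of Newton steps is

$$O\big(n^3m^2\,\nu\,\ln^2(m\chi)\big)\tag{3}$$

(Theorem 4.2). The expectation is over the choices of the algorithm, with $N$ and $q$ fixed. The condition number $\chi$ enters only through its logarithm, and $\nu\le n\prod_i(m_i+1)$. By adding upper bounds we also treat every $P_0$ problem with a nonempty bounded solution set (Theorem 5.1).

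The bound (3) concerns our algorithm. For the algorithm of [13] we show only that our testing procedure makes its third assumption unnecessary (Corollary 3.1). We also do not claim to be faster than combinatorial algorithms. Assumption A is of the type that excludes ray termination in Lemke's algorithm [11, 19], and for $P$-matrices with a fixed number of blocks an expected linear time algorithm is known [14]. What is new is that a smoothing Newton method has this scope and obeys a bound of combinatorial type. A result in a similar spirit for interior point methods in linear programming is [2].

Several ideas are borrowed. Generic homotopies go back to [8] and were used for complementarity problems in [17]. Our step is an Euler–Newton step [3] in a norm of affine scaling type, and our test is a variant of rounding by projection [29]. Counting steps by a condition length, and averaging over a random start, come from polynomial system solving [4, 21, 27]. Removing the data from an integral by expanding a determinant and changing variables is a device of [5]. The link between (2) and the Gumbel distribution is the basis of the logit choice model [22]. Our contribution is the scaling (9), for which these tools give the estimate of Lemma 4.4.

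Section 2 collects the properties of the smoothed system, and Section 3 states the algorithm. Section 4 proves finite termination and the bound (3). Special cases are discussed in Section 5.

## 2. Basic concepts and properties

A square matrix $M$ is a $P_0$-matrix if for every $x\ne0$ there is an $i$ with $x_i\neq0$ and $x_i(Mx)_i\ge0$. It is *semimonotone* if this holds for every nonzero $x\ge0$. Thus $P_0$-matrices and copositive matrices are semimonotone.

A semimonotone matrix $M$ belongs to Eaves' class $L$ [11] if, for every nonzero $y\ge0$ with $My\ge0$ and $y^TMy=0$, there are nonnegative diagonal matrices $D_1,D_2$ with $D_2y\ne0$ and $(D_1M+M^TD_2)y=0$. This class contains the copositive-plus matrices [11] and the sufficient matrices [1].

A *representative submatrix* of $N$ is an $n\times n$ matrix whose $i$th row is a row of $N^i$ for each $i$.

**DEFINITION 2.1.** $N$ is vertical block $P_0$ (semimonotone) if all its representative submatrices are $P_0$ (semimonotone). It is vertical block $R_0$ if $\mathcal S(0)=\{0\}$.

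Dividing $N$ and $q$ by a positive number changes neither the solution set nor Assumption A. We therefore assume throughout that *every row of $N$ has $l_1$-norm at most one*.

Let $\mathcal J:=\{(i,j):i\in\mathcal I,\ 0\le j\le m_i\}$. For $\alpha=(i,j)$, put $(A_\alpha,b_\alpha):=(e_i^T,0)$ if $j=0$, and $(A_\alpha,b_\alpha):=(N^i_j,q^i_j)$ otherwise. With $s_\alpha(x):=A_\alpha x+b_\alpha$ we have $H_i(x)=\min_js_{ij}(x)$.

A subscript $J\subseteq\mathcal J$ selects rows, and $\dagger$ denotes the pseudoinverse. Let $\chi$ be the smallest number with $\chi\ge\max\{2,\|q\|_\infty\}$ such that, for every nonempty $J\subseteq\mathcal J$,

$$\|A_J^\dagger y\|_2\le\chi\|y\|_\infty\quad\forall y,\tag{4}$$

$$\min_x\|s_J(x)\|_\infty<1/\chi\ \Longrightarrow\ s_J(x)=0\text{ is solvable}.\tag{5}$$

This number is finite for all data. For rational data, $\ln\chi$ is polynomial in the input length by the usual size estimates for linear systems [25]. The algorithm does not use $\chi$.

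**LEMMA 2.1.**

(i) *If $\mathcal S(q')$ is bounded, then $\|x\|_2\le\chi\|q'\|_\infty$ for all $x\in\mathcal S(q')$.*

(ii) *Assumption A holds for every $q$ if $N$ is vertical block semimonotone and $R_0$.*

(iii) *Assumption A holds if all representative submatrices belong to $L$ and some $\hat x\ge0$ satisfies $N\hat x+q\ge0$.*

*Proof.* The set $\mathcal S(q')$ is a finite union of polyhedra, one for each choice of a vanishing term in every minimum of (1). If it is bounded, each polyhedron is the convex hull of its vertices. A vertex solves a nonsingular system with matrix $A_J$ and a right-hand side of $l_\infty$-norm at most $\|q'\|_\infty$. Hence (4) gives (i).

If $\mathcal S(q')$ is unbounded, it contains a ray $\{x+ty:t\ge0\}$ with $y\ne0$. Dividing (1) by $t$ and letting $t\to\infty$ gives $y\in\mathcal S(0)$. This proves (ii).

For (iii), suppose that such a ray exists for $q'=q+p$ with $p>0$. After moving $x$ along the ray, we may assume that in each block one row minimizes $N^i_j(x+ty)+q^i_j+p^i_j$ for all $t\ge0$. Let $M,\tilde q,\tilde p$ consist of these rows. The ray solves the LCP with data $(M,\tilde q+\tilde p)$. So $y\ge0$, $My\ge0$, and for each $i$ one of the two complementary affine functions of $t$ vanishes identically. In particular, $y^TMy=0$.

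Put $\zeta:=D_2y$. Then $\zeta\ge0$, $\zeta\neq0$ and $M^T\zeta=-D_1My\le0$. Complementarity along the ray gives $\zeta^T(Mx+\tilde q+\tilde p)=0$ and $\zeta^TMx=0$. Therefore

$$0\le\zeta^T(M\hat x+\tilde q)\le\zeta^T\tilde q=-\zeta^T\tilde p<0,$$

which is impossible. □

We now introduce the smoothed system. Let $\theta\in(0,1]$ be a step parameter, let $\bar m:=\max_im_i+1$, and put

$$K:=\ln(4n),\qquad\rho:=K+\ln\bar m,\qquad d:=3\rho+\ln(8m/\theta).\tag{6}$$

We use the variable $w=(u,\sigma)\in R^n\times R$. For $\alpha=(i,j)\in\mathcal J$, let $a_\alpha:=(A_\alpha,b_\alpha)$. Let $v_\alpha(w):=a_\alpha w$ if $j=0$, and $v_\alpha(w):=a_\alpha w+d$ otherwise. Define

$$G_i(w):=-\ln\sum_{j=0}^{m_i}\exp(-v_{ij}(w)),\qquad\lambda_{ij}(w):=\exp\big(G_i(w)-v_{ij}(w)\big).\tag{7}$$

If $\sigma=1/\mu>0$ and $u=x/\mu$, then $\mu G(w)$ is the smoothing (2) of $H(x)$, with $\mu d$ added to every entry of $q$. We have $\sum_j\lambda_{ij}=1$, $G_i'=\sum_j\lambda_{ij}a_{ij}$, and

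$$G_i(w)\le\min_jv_{ij}(w)\le G_i(w)+\ln\bar m.\tag{8}$$

Add one more index $*$, with $v_*(w):=a_*w:=\sigma$, and let $\mathcal J_*:=\mathcal J\cup\{*\}$. Put $\ell_\alpha(w):=1-\ln\lambda_\alpha(w)$ for $\alpha\in\mathcal J$, and $\ell_*(w):=1+|\sigma|$. All these numbers are at least one. The *local norm* at $w$ is

$$\|h\|_w^2:=h^TQ(w)h:=\sum_{\alpha\in\mathcal J_*}\left(\frac{a_\alpha h}{\ell_\alpha(w)}\right)^2 .\tag{9}$$

The symmetric matrix $Q(w)$ is positive definite because of the rows $(i,0)$ and $*$.

Let $\gamma(w)$ be the smallest of the $n$ singular values of $G'(w)Q(w)^{-1/2}$. Define the vector $c(w)$ by $y\,c(w)=\det(G'(w);y)$ for all row vectors $y$, where semicolons separate rows. If $\gamma(w)>0$, then $c(w)$ spans the kernel of $G'(w)$, and we put $\tau(w):=c(w)/\|c(w)\|_w$. In that case

$$\gamma(w)\,\big\|h-\langle\tau(w),h\rangle_w\,\tau(w)\big\|_w\le\|G'(w)h\|_2\quad\forall h.\tag{10}$$

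Until Theorem 4.2, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\theta$.

**LEMMA 2.2.** *Let $\delta:=\|w-z\|_z\le1/6$. Then*

(i) $e^{-6\delta}\|h\|_z\le\|h\|_w\le e^{6\delta}\|h\|_z$ *for all $h$.*

(ii) $\|G'(z)h\|_2\le\sqrt2\|h\|_z$ *and* $\|G''(w)[h,h']\|_2\le15\|h\|_z\|h'\|_z$ *for all $h,h'$.*

(iii) $\gamma(z)\le\sqrt2$ *and* $|\gamma(w)-\gamma(z)|=O(\delta)$.

(iv) *If $\gamma(z)>0$ and $\delta/\gamma(z)$ is below a suitable absolute constant, then $\gamma(w)>0$ and $\|\tau(w)-\tau(z)\|_z=O(\delta/\gamma(z))$.*

*Proof.* For $\alpha\in\mathcal J$ we have $\lambda_\alpha\ell_\alpha^2=\ell_\alpha^2\exp(1-\ell_\alpha)\le2$. Hence $\sum_{\alpha\in\mathcal J}\lambda_\alpha(a_\alpha h)^2\le2\|h\|_w^2$ at every point $w$. Under the weights $\lambda_{ij}$, the number $G_i'h$ is the mean of $a_{ij}h$, and $-G_i''[h,h']$ is the covariance of $a_{ij}h$ and $a_{ij}h'$. The Cauchy–Schwarz inequality gives, at every $w$,

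$$\|G'(w)h\|_2\le\sqrt2\|h\|_w,\qquad\|G''(w)[h,h']\|_2\le2\|h\|_w\|h'\|_w.\tag{11}$$

Put $f(t):=\|w-z\|_{z+t(w-z)}$ for $t\in[0,1]$. Since $\ell_{ij}=1+v_{ij}-G_i$, (11) shows that each $\ln\ell_\alpha$ changes along the segment at rate at most $(1+\sqrt2)f(t)\le3f(t)$. So $|f'|\le3f^2$ almost everywhere, and $f(t)\le\delta/(1-3\delta t)\le2\delta$. Each $\ln\ell_\alpha$ thus changes by at most $6\delta$, which proves (i). Part (ii) follows from (i), (11) and $2e^2<15$.

For (iii), use

$$\gamma(w)=\min_{\|y\|_2=1}\ \max_{\|h\|_w\le1}y^TG'(w)h.$$

This is at most $\sqrt2$ by (11). Replacing $\|\cdot\|_w$ by $\|\cdot\|_z$ multiplies it by a factor between $e^{-6\delta}$ and $e^{6\delta}$. Replacing then $G'(w)$ by $G'(z)$ changes it by at most $15\delta$.

In (iv), $\gamma>0$ on the segment from $z$ to $w$ by (iii). We have $G'(z)\tau(w)=(G'(z)-G'(w))\tau(w)=O(\delta)$ and $\|\tau(w)\|_z=1+O(\delta)$. By (10), $\tau(w)$ is within $O(\delta/\gamma(z))$ of $\tau(z)$ or of $-\tau(z)$. The same holds at every point of the segment, so continuity excludes the second possibility. □

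**LEMMA 2.3.** *Let Assumption A hold.*

(i) *If $\sigma\ge0$ and $\|G(u,\sigma)\|_\infty\le K$, then $\|u\|_\infty\le\rho+\chi(\chi\sigma+2d)$.*

(ii) *For $\|\xi\|_\infty\le K$, the equation $G(w)=\xi$ has exactly one solution $z^0$ with $\sigma=0$. Moreover, $\gamma(z^0)>0$, the last component of $\tau(z^0)$ is positive, and*

$$\|(\xi,0)-z^0\|_{z^0}\le\theta\gamma(z^0)/8.$$

*Proof.* (i) By (8), $|\min_jv_{ij}|\le\rho$ for all $i$. Let $\hat u_i:=u_i$ if $u_i>\rho$, and $\hat u_i:=0$ otherwise. Then $\|\hat u-u\|_\infty\le\rho$.

Put $y:=N\hat u+\sigma q$. For $j\ge1$ we have $|y^i_j+d-v_{ij}|\le\rho$, so $y^i_j\ge-d-2\rho\ge-2d$. If $\hat u_i>0$, then $\min_jv_{ij}$ is attained at some $j\ge1$, and hence

$$\min_{j\ge1}y^i_j\le2\rho-d<0.\tag{12}$$

If $\sigma=0$, apply semimonotonicity to a representative submatrix formed by minimizing rows. Then (12) forces $\hat u=0$, so $\|u\|_\infty\le\rho$.

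If $\sigma>0$, let every entry of $p^i$ equal $-\min_jy^i_j$ when $\hat u_i>0$, and $2d$ otherwise. The entries of $p$ lie in $(0,2d]$, and

$$\hat u\in\mathcal S(\sigma q+p)=\sigma\,\mathcal S(q+p/\sigma).$$

This set is bounded, so Lemma 2.1(i) gives the claim.

(ii) We have just seen that every solution with $\sigma=0$ lies in the cube $\|u\|_\infty\le\rho$. The equation reads $u=\Theta(u)$, where

$$\Theta_i(u):=\xi_i+\ln\Big(1+\sum_{j\ge1}\exp(u_i-N^i_ju-d)\Big).$$

On the cube, the sum is at most $\bar m\exp(2\rho-d)\le\varepsilon_0:=\theta/(32m)$. Hence $\|\Theta(u)-\xi\|_\infty\le\varepsilon_0\le\ln\bar m$ and $\|\Theta'(u)\|_\infty\le2\varepsilon_0\le1/2$. So $\Theta$ is a contraction of the cube into itself. Its unique fixed point gives $z^0$.

At $z^0$, the Jacobian of $G$ in $u$ is $I-\Theta'$. Its determinant is positive and is the last component of $c(z^0)$. Its inverse has $l_\infty$-norm at most 2. Since $\|(h,0)\|_w\le\sqrt{2m}\,\|h\|_\infty$, we obtain $\gamma(z^0)\ge1/(2\sqrt{2m})$ and

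$$\|(\xi,0)-z^0\|_{z^0}\le\sqrt{2m}\,\varepsilon_0\le\theta\gamma(z^0)/8.\qquad\square$$

## 3. Proposed algorithm

We first describe the test for an exact solution.

**PROCEDURE 3.1.** Given $x$, order $\mathcal J$ by increasing $s_\alpha(x)$. For each nonempty initial segment $J$ for which the affine set $X_J:=\{y:s_J(y)=0\}$ is nonempty, compute the projection $x_J:=x-A_J^\dagger s_J(x)$. If $H(x_J)=0$ for one of them, return it.

The sets $X_J$ are nested, so there are at most $n+1$ different projections. One Gram–Schmidt pass over the ordered rows yields all of them. After sorting, the procedure takes $O(mn^2)$ operations.

The standard Gumbel distribution has distribution function $\Psi(t):=\exp(-e^{-t})$ and density $\psi(t):=e^{-t}\Psi(t)$.

**ALGORITHM 3.1.** Fix $\theta\in(0,\theta_0]$, where $\theta_0$ is the absolute constant of Lemma 4.2. Draw $\xi_1,\dots,\xi_n$ independently from the standard Gumbel distribution conditioned on $[-K,K]$. Set $w^0:=(\xi,0)$ and $k:=0$.

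*Step 1.* Write $w^k=(u^k,\sigma_k)$. If $\sigma_k>0$, apply Procedure 3.1 to $x^k:=u^k/\sigma_k$. If it returns a point, output that point and stop.

*Step 2.* Let $\Delta w^k$ be the solution of $G'(w^k)\Delta w=\xi-G(w^k)$ with the least norm $\|\cdot\|_{w^k}$. Set

$$w^{k+1}:=w^k+\Delta w^k+\theta\,\gamma(w^k)\,\tau(w^k).\tag{13}$$

*Step 3.* Increase $k$ by one and return to Step 1.

We call (13) a *Newton step*. All operations, including exponentials and singular values, are assumed exact. The points $x^k$ need not be feasible. The smoothing parameter $\mu_k=1/\sigma_k$ need not decrease at every step, which allows the method to pass turning points when $N$ is not $P_0$.

The test needs no assumption on the matrix class.

**THEOREM 3.1.** *If $\|H(x)\|_\infty\le\chi^{-n-3}$, then Procedure 3.1 returns a point of $\mathcal S(q)$.*

*Proof.* Put $\varepsilon:=\chi^{-n-3}$ and $J_t:=\{\alpha:s_\alpha(x)\le\chi^t\varepsilon\}$ for $t=0,\dots,n+1$. These are initial segments, and each contains a row of every block. Since all $s_\alpha(x)\ge-\varepsilon$, we have $\|s_{J_t}(x)\|_\infty\le\chi^t\varepsilon<1/\chi$. By (5), each $X_{J_t}$ is nonempty. By (4), $\|x_{J_t}-x\|_2\le\chi^{t+1}\varepsilon$.

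Suppose that $t\le n$ and $x_{J_t}\notin\mathcal S(q)$. A row of every block vanishes at $x_{J_t}$, so $s_\alpha(x_{J_t})<0$ for some $\alpha$. As $\|A_\alpha\|_2\le1$, this gives $s_\alpha(x)<\chi^{t+1}\varepsilon$, that is, $\alpha\in J_{t+1}$. Thus $X_{J_{t+1}}$ omits $x_{J_t}$ and has smaller dimension than $X_{J_t}$. The dimension cannot drop $n+1$ times. □

**COROLLARY 3.1.** *Let $N$ be vertical block $P_0$ and $R_0$. If Procedure 3.1 is applied at every iterate of the algorithm of [13], then that algorithm finds an exact solution in finitely many iterations.*

*Proof.* By [13, Theorem 4.2], if the algorithm does not stop, its iterates are bounded and all their accumulation points are solutions. Then $H(x^k)\to0$, and Theorem 3.1 gives a contradiction. □

## 4. Finite termination

Assumption A is in force throughout this section. We first bound the number of steps by an integral along a curve, and then estimate the mean of that integral. Put

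$$\bar\sigma:=4d\chi^{n+3},\qquad W:=\{w:0\le\sigma\le\bar\sigma,\ \|G(w)\|_\infty\le K\}.$$

The set $W$ is compact by Lemma 2.3(i).

*Part 1: Termination for a Regular Value*

**LEMMA 4.1.** *Let $\xi\in[-K,K]^n$ be a regular value of $G$. The solution of $z'=\tau(z)$, $z(0)=z^0$, exists for all $t\ge0$, is injective, and satisfies $G(z(t))=\xi$. Its last component reaches $\bar\sigma$ at a first time $T$, and $z(t)\in W$ for $0\le t\le T$.*

*Proof.* The field $\tau$ is locally Lipschitz near the closed set $G^{-1}(\xi)$, and $G'\tau=0$. Its components are bounded by $\ell_{i0}$ and $\ell_*$, which grow at most linearly in $w$. So the solution exists for all $t\ge0$ and stays in $G^{-1}(\xi)$.

By Lemma 2.3(ii), its last component $\sigma(t)$ is positive for small $t>0$. At a first return to zero we would have $z(t)=z^0$ and $\sigma'(t)\le0$, contrary to the same lemma. Hence $\sigma(t)>0$ for all $t>0$. The trajectory is therefore not periodic, and so it is injective.

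The set $G^{-1}(\xi)\cap W$ is a compact subset of a smooth embedded curve and has finite length. An injective trajectory of unit speed must leave it, and it can do so only through $\sigma=\bar\sigma$. □

For a regular value $\xi$ we define the *condition length*

$$\Lambda(\xi):=\int_0^T\frac{dt}{\gamma(z(t))}<\infty.$$

We say that $w$ is *close at time $t$* if $\|w-z(t)\|_{z(t)}\le\theta\gamma(z(t))/8$.

**LEMMA 4.2.** *There is an absolute constant $\theta_0\in(0,1/24]$ such that the following holds for $\theta\le\theta_0$ in the setting of Lemma 4.1. If $w$ is close at time $t$, then $\gamma(w)>0$ and $\|G(w)-\xi\|_2\le1$. The point $w^+$ obtained from $w$ by (13) is close at some time $t^+>t$, and*

$$\int_t^{t^+}\frac{dt'}{\gamma(z(t'))}\ge\frac\theta4,\qquad\|z(t')-w\|_{z(t)}\le6\theta\quad\forall t'\in[t,t^+].\tag{14}$$

*Proof.* Write $z:=z(t)$, $\gamma:=\gamma(z)$ and $\tau:=\tau(z)$, and measure vectors of $R^{n+1}$ in $\|\cdot\|_z$. Let $\mathcal B$ be the ball of radius $4\theta\gamma$ around $z$. For small $\theta$, Lemma 2.2 shows that $G''=O(1)$ on $\mathcal B$ and that, for $y\in\mathcal B$,

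$$\|\cdot\|_y=(1+O(\theta))\|\cdot\|_z,\qquad\gamma(y)=(1+O(\theta))\gamma,\qquad\tau(y)=\tau+O(\theta).\tag{15}$$

It also gives $G(w)-\xi=O(\theta)$. This proves the first assertion.

Taylor expansion at $w$ gives $\xi-G(w)=G'(w)(z-w)+O(\theta^2\gamma^2)$. By (15), the linear system in Step 2 has a solution of the form $z-w+O(\theta^2\gamma)$. Its least norm solution therefore satisfies $\|\Delta w\|_z\le\theta\gamma/8+O(\theta^2\gamma)$. For $h:=w^+-z$ we obtain

$$\|h-\theta\gamma\tau\|_z\le\theta\gamma/4+O(\theta^2\gamma).$$

So, for small $\theta$, we have $w^+\in\mathcal B$, and $\eta:=\langle\tau,h\rangle_z$ lies in $[\theta\gamma/2,\,2\theta\gamma]$.

Since $G'(w)(w^+-w)=\xi-G(w)$, expansion at $w$ gives $G(w^+)=\xi+O(\theta^2\gamma^2)$. Expansion at $z$ then gives $G'(z)h=O(\theta^2\gamma^2)$. By (10),

$$w^+=z+\eta\tau+O(\theta^2\gamma).$$

Put $t^+:=t+\eta$. Inside $\mathcal B$ the trajectory has speed less than 2, so it stays in $\mathcal B$ during $[t,t^+]$. By (15),

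$$z(t^+)=z+\eta\tau+O(\theta^2\gamma).$$

Hence $w^+-z(t^+)=O(\theta^2\gamma)$, and (15) shows that $w^+$ is close at time $t^+$ if $\theta$ is small. The integral in (14) is at least $\eta/(2\gamma)\ge\theta/4$. Finally, $\|z(t')-w\|_z\le(4+1/8)\theta\gamma\le6\theta$. □

We can now prove the first main result.

**THEOREM 4.1.** *Let Assumption A hold. If $\xi$ is a regular value of $G$, then Algorithm 3.1 is well defined and stops at an exact solution of (1) after at most $4\Lambda(\xi)/\theta$ Newton steps. The vector $\xi$ is a regular value with probability one. If $N$ is vertical block $P_0$, then every $\xi$ is a regular value.*

*Proof.* Consider the sequence generated by (13) without stopping. By Lemmas 2.3(ii) and 4.2, it is well defined, and $w^k$ is close at a time $t_k$, where $0=t_0<t_1<\cdots$. By (14), $t_k\le T$ implies $k\theta/4\le\Lambda(\xi)$. So there is a $k\le4\Lambda(\xi)/\theta$ with $t_k\le T<t_{k+1}$.

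For this $k$, the second part of (14) and the row $*$ of (9) give

$$|\sigma_k-\bar\sigma|\le6\theta(1+\bar\sigma)\le\bar\sigma/2.$$

Also $\|G(w^k)\|_\infty\le K+1$, so $|\min_jv_{ij}(w^k)|\le\rho+1$ by (8). Each $v_\alpha(w^k)$ differs from $\sigma_ks_\alpha(x^k)$ by at most $d$. Therefore

$$\|H(x^k)\|_\infty\le\frac{\rho+1+d}{\sigma_k}\le\frac{4d}{\bar\sigma}=\chi^{-n-3}.$$

By Theorem 3.1, the algorithm stops at iteration $k$ at the latest.

Almost every $\xi$ is a regular value by Sard's theorem. If $N$ is vertical block $P_0$, the Jacobian in $x$ of the entropic smoothing of $H$ is nonsingular for every $x$, every $\mu>0$ and every constant vector [13, Lemma 2.1(ii)]. The map $G(\cdot,\sigma)$ is such a smoothing with $\mu=1$, so $G'$ has rank $n$ everywhere. □

*Part 2: The Expected Number of Newton Steps*

A *partial basis* is a set $B\subseteq\mathcal J$ of $n-1$ rows from $n-1$ different blocks. For $g\in R^{\mathcal J}$, consider the polyhedron

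$$\mathcal P(g):=\{w:\sigma\ge0,\ v_\alpha(w)\ge g_\alpha\ \ \forall\alpha\in\mathcal J\}.$$

We call $B$ *feasible for $g$* if $v_B(w)=g_B$ for some $w\in\mathcal P(g)$.

**DEFINITION 4.1.** $\nu$ is the expected number of partial bases that are feasible for $g$, when the $g_\alpha$ are independent standard Gumbel variables.

The vector $g$ is used only in the analysis. The next lemma bounds $\|c\|_w/\gamma$ by an expression that contains no inverse. Let $G'_{-i}$ be $G'$ without its $i$th row.

**LEMMA 4.3.** *If $\gamma(w)>0$, then*

$$\frac{\|c(w)\|_w}{\gamma(w)}\le\sum_{i\in\mathcal I}\ \sum_{\{\alpha,\beta\}\subseteq\mathcal J_*}\frac{|\det(G'_{-i}(w);a_\alpha;a_\beta)|}{\ell_\alpha(w)\ell_\beta(w)}.$$

*Proof.* Put $Y:=G'Q^{-1/2}$, and let $U$ have the rows $U_\alpha:=a_\alpha Q^{-1/2}/\ell_\alpha$. Then $U^TU=I$. Multiply the claimed inequality by $\det Q^{-1/2}$. The terms on the right become $|\det(Y_{-i};U_\alpha;U_\beta)|$.

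The cofactor vector of $Y$ is $(\det Q^{-1/2})\,Q^{1/2}c$, and its Euclidean norm is the product of the singular values of $Y$. So the left side becomes the product of the $n-1$ largest singular values. Its square is at most the $(n-1)$st elementary symmetric function of the eigenvalues of $YY^T$. That function equals $\sum_i\omega_i^2$, where $\omega_i:=\det(Y_{-i}Y_{-i}^T)^{1/2}$ (and $\omega_1:=1$ if $n=1$). The left side is thus at most $\sum_i\omega_i$.

Let the two columns of $Z$ be an orthonormal basis of the kernel of $Y_{-i}$. Then

$$|\det(Y_{-i};U_\alpha;U_\beta)|=\omega_i\,|\det(U_\alpha Z;U_\beta Z)|.$$

By the Cauchy–Binet formula, the squares of these $2\times2$ determinants add up to $\det(Z^TU^TUZ)=1$. Their absolute values therefore add up to at least one. □

**LEMMA 4.4.** *Let $V:=2\chi^2\bar\sigma$ and $\Phi:=2K+\ln(1+V)$. Then*

$$\mathrm E\,\Lambda(\xi)\le24\,n\,m^2\,\nu\,\Phi^2.$$

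*Proof.* Let $\pi$ be the density of $\xi$. A standard Gumbel variable leaves $[-K,K]$ with probability at most $1/(4n)+e^{-4n}\le1/(2n)$. Hence $\pi(\xi)\le2\prod_i\psi(\xi_i)$.

By Lemma 4.1, $\Lambda(\xi)$ is at most the integral of $1/\gamma$ over $G^{-1}(\xi)\cap W$ with respect to length in the local norm. That length element is $\|c\|_w/\|c\|_2$ times the Euclidean one, and $\|c\|_2=\det(G'G'^T)^{1/2}$. The coarea formula gives

$$\mathrm E\,\Lambda(\xi)\le\int_{W\cap\{\gamma>0\}}\pi(G(w))\,\frac{\|c(w)\|_w}{\gamma(w)}\,dw .$$

Apply Lemma 4.3, and expand each determinant by using $G_l'=\sum_j\lambda_{lj}a_{lj}$ for $l\ne i$. We obtain

$$\mathrm E\,\Lambda(\xi)\le\sum_{\{\alpha,\beta\}}\sum_B\int_W\pi(G)\prod_{\kappa\in B}\lambda_\kappa\ \frac{|\det(a_B;a_\alpha;a_\beta)|}{\ell_\alpha\ell_\beta}\,dw,\tag{16}$$

where $B$ runs over all partial bases. We estimate the factors of the integrand in turn.

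(a) On $W$, (8) and Lemma 2.3(i) give, for all $\alpha\in\mathcal J_*$,

$$-K\le v_\alpha\le\rho+\chi(\chi\bar\sigma+2d)+\chi\bar\sigma+d\le V.$$

Moreover, $\ell_\alpha\ge1+\max\{v_\alpha-K,0\}$. Let $\varphi(t):=1/(1+\max\{t-K,0\})$ on $[-K,V]$, and $\varphi(t):=0$ elsewhere. Then $1/\ell_\alpha\le\varphi(v_\alpha)$ on $W$, and $\int\varphi\le\Phi$.

(b) By (7), $\Psi(G_l)=\prod_j\Psi(v_{lj})$. Consequently,

$$\psi(G_l)\,\lambda_{lj}=e^{-v_{lj}}\,\Psi(G_l)=\psi(v_{lj})\prod_{j'\ne j}\Psi(v_{lj'}).$$

For the block $i$ that $B$ misses, we use $\psi(G_i)=e^{-G_i}\Psi(G_i)\le4n\prod_j\Psi(v_{ij})$ on $W$. Together these give

$$\pi(G)\prod_{\kappa\in B}\lambda_\kappa\le8n\prod_{\kappa\in B}\psi(v_\kappa)\prod_{\kappa\in\mathcal J\setminus B}\Psi(v_\kappa).\tag{17}$$

(c) Let $P_B(y)$ be the probability that $B$ is feasible for $g$ when $g_B$ is fixed at $y$ and the other entries are independent standard Gumbel variables. The last product in (17) is the probability that $g_\kappa\le v_\kappa(w)$ for all $\kappa\in\mathcal J\setminus B$. If this event occurs and $g_B=v_B(w)$, then $w$ itself shows that $B$ is feasible. So that product is at most $P_B(v_B(w))$.

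Consider a term of (16) whose determinant is not zero. Take $y=v_B(w)$, $v_\alpha(w)$ and $v_\beta(w)$ as new variables. The Jacobian of this substitution cancels the determinant. By (a)–(c), the term is at most

$$8n\,\Phi^2\int P_B(y)\prod_{\kappa\in B}\psi(y_\kappa)\,dy=8n\,\Phi^2\,\Pr\{B\text{ is feasible for }g\}.$$

These probabilities add up to $\nu$. Since $|\mathcal J_*|\le2m+1$, there are at most $3m^2$ pairs $\{\alpha,\beta\}$. □

This leads to the second main result.

**THEOREM 4.2.** *Let Assumption A hold. The expected number of Newton steps that Algorithm 3.1 takes to find an exact solution of (1) is at most $96\,\theta^{-1}nm^2\nu\,\Phi^2$. In particular, it is*

$$O\big(n^3m^2\,\nu\,\ln^2(m\chi)\big),$$

*with a constant that depends only on $\theta$.*

*Proof.* Combine Theorem 4.1 with Lemma 4.4. Since $V=8d\chi^{n+5}$, (6) gives $\Phi=O(n\ln(m\chi))$ for fixed $\theta$. □

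## 5. Special cases

We begin with estimates of $\nu$. Call $D\in R^{m\times n}$ *positive block diagonal* if every row of its $i$th block is a positive multiple of $e_i^T$.

**LEMMA 5.1.** *For all $N$ and $q$,*

$$\nu\le\min\Big\{n\prod_{i\in\mathcal I}(m_i+1),\ \ n(n+1)\binom{m+n+1}{\lceil n/2\rceil}\Big\}.$$

*If $N=D+C$, where $D$ is positive block diagonal and $C$ has rank at most $r$, then $\nu\le n(m^2+1)^{r+1}$.*

*Proof.* The first term bounds the number of all partial bases.

The polyhedron $\mathcal P(g)$ contains no line. For almost every $g$, the constraints that are active at any one point have linearly independent normals. Fix such a $g$. Every feasible partial basis is then a subset of the $n+1$ active constraints at some vertex, and a vertex accounts for at most $n(n+1)/2$ of them.

We count the vertices as in [26]. Choose a linear function that is constant on no edge. At each vertex there are $\lceil(n+1)/2\rceil$ edges that all go up or all go down. The vertex is the unique minimizer or maximizer on the face that they span, and this face is determined by $\lceil n/2\rceil$ of the $m+n+1$ constraints. So there are at most $2\binom{m+n+1}{\lceil n/2\rceil}$ vertices, which gives the second term.

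Now let $N=D+C$. Then $v_{ij}(w)-g_{ij}$ is a positive multiple of $u_i-f_{ij}(Cu,\sigma)$, where $f_{ij}$ is an affine function on a space of dimension at most $r+1$. If $B$ is feasible, linear independence gives a point of $\mathcal P(g)$ at which only the rows of $B$ are active. At that point, for each $(i,j)\in B$, the index $j$ is the unique maximizer of $f_{ij}$ in block $i$.

Hence $B$ is determined by the block it misses and by one open cell of the arrangement of the hyperplanes $\{f_{ij}=f_{ij'}\}$, where pairs with constant difference are omitted. There are at most $m^2$ hyperplanes, and so at most $(m^2+1)^{r+1}$ cells. □

Theorem 4.2 and Lemma 5.1 give the following consequence.

**COROLLARY 5.1.** *Let the data be rational and satisfy Assumption A, and let $\theta$ be fixed. The expected number of Newton steps is polynomial in the input length if $n$ is fixed, or if $N$ is the sum of a positive block diagonal matrix and a matrix of fixed rank.*

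We do not expect a polynomial bound for the whole class. If $N$ is square with positive entries and $q=-(1,\dots,1)^T$, then Assumption A holds, and the normalized solutions are the symmetric equilibria of the game with cost matrix $N$. Finding such an equilibrium is PPAD-hard, by [7] and the usual symmetrization of a bimatrix game.

We turn to $P_0$ problems with a nonempty bounded solution set. For $\Gamma>0$, let $\mathrm{VLCP}_\Gamma$ be the problem in $(x,y)\in R^{2n}$ in which the block of $x_i$ has the rows $N^i_jx+y_i+q^i_j$, and the block of $y_i$ has the single row $\Gamma-x_i$. This is the vertical form of the artificial problem in [18]. The connectedness argument below follows [15].

**THEOREM 5.1.** *Let $N$ be vertical block $P_0$, and let $\mathcal S(q)$ be nonempty and bounded. Apply Algorithm 3.1 to $\mathrm{VLCP}_\Gamma$, after normalization, for $\Gamma=2,4,8,\dots$. Each run is finite for every draw of $\xi$. Within $2\log_2\chi+1$ runs, the $x$-part of the output solves (1).*

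*Proof.* We first check that $\mathrm{VLCP}_\Gamma$ has a $P_0$-matrix. Its representative submatrices map $(x,y)$ to $(Mx+y,-x)$, where $M$ is $P_0$. Let $(x,y)\ne0$. If $y_i\neq0$ and $x_iy_i\le0$ for some $i$, then the component $y_i$ meets the definition. Otherwise $x\ne0$ and all $x_iy_i\ge0$, and the component supplied by $M$ meets it.

Next, let a positive vector be added to the constant vector. The rows $\Gamma-x_i$ still bound $x$. If $y_i>0$ at a solution, then $x_i>0$, so a row of block $i$ vanishes, and this bounds $y_i$. Thus Assumption A holds, and Theorem 4.1 applies to each run.

Every output satisfies $F(x)=0$, where $F_i(x):=\max\{x_i-\Gamma,H_i(x)\}$. It remains to show that $F^{-1}(0)\subseteq\mathcal S(q)$ when $\Gamma>\chi^2$.

For $\varepsilon>0$, the map $F_\varepsilon(x):=F(x)+\varepsilon x$ is injective. To see this, let $x\ne x'$ and put $f_i:=\min_{j\ge1}s_{ij}$. From block $i$ take a row attaining $f_i(x)$ if $x_i>x_i'$, and a row attaining $f_i(x')$ otherwise. The $P_0$ property of this submatrix gives an $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$. Since $F_i$ is nondecreasing in $x_i$ and $f_i$, the $i$th components of $F_\varepsilon(x)$ and $F_\varepsilon(x')$ differ. The image of $F_\varepsilon$ is open by invariance of domain, and closed because $F_\varepsilon$ is piecewise affine. So $F_\varepsilon$ is a homeomorphism of $R^n$.

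Choose $\Gamma'\in(\chi^2,\Gamma)$ and put $\Omega:=(-1,\Gamma')^n$. By Lemma 2.1(i), $\mathcal S(q)\subset\Omega$. A zero of $F$ in the closure of $\Omega$ lies in $\mathcal S(q)$, so $F$ has no zero on $\partial\Omega$.

Suppose that $F(x^1)=0$ for some $x^1\notin\Omega$, and take $x^0\in\mathcal S(q)$. The preimage under $F_\varepsilon$ of the segment from $\varepsilon x^0$ to $\varepsilon x^1$ is a path from $x^0$ to $x^1$. It meets $\partial\Omega$ at a point $x^\varepsilon$ with

$$\|F(x^\varepsilon)\|_2\le\varepsilon\big(\|x^0\|_2+\|x^1\|_2+\|x^\varepsilon\|_2\big).$$

Letting $\varepsilon\to0$ gives a zero of $F$ on the compact set $\partial\Omega$, a contradiction. □

**EXAMPLE 5.1.** Consider the LCP with

$$N=\begin{pmatrix}1&2&0&0\\2&1&0&0\\0&0&1&0\\0&0&0&0\end{pmatrix},\qquad q=\begin{pmatrix}-1\\-1\\0\\0\end{pmatrix}.$$

The matrix is neither $P_0$ nor $R_0$. The solution set consists of three disjoint rays, on which $(x_1,x_2)$ equals $(1,0)$, $(0,1)$ or $(1/3,1/3)$, while $x_3=0$ and $x_4\ge0$. No solution is strictly complementary in the third component. So every assumption of [13] fails. However, $N$ is copositive-plus and the problem is feasible. By Lemma 2.1(iii), Theorems 4.1 and 4.2 apply after normalization.

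## 6. Conclusion

We have shown that an entropy function based continuation method finds an exact solution of a VLCP with probability one if the matrix is semimonotone and positive perturbations of $q$ have bounded solution sets. If the matrix is also $P_0$, termination holds for every random draw. The expected number of Newton steps is at most a combinatorial factor times the squared logarithm of a condition number. The analysis assumes exact arithmetic and short steps, and we report no numerical experiments. Whether longer steps can remove the dependence on $\chi$ altogether is left open.
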